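# Joint Reachability Analysis of Deep Neural Networks: The Black-Box Cost of a Second Output

Claude

*Autonomous unpublished manuscript*

## Abstract

The range of one output of a deep neural network can be enclosed from inside and outside, to within $\epsilon$, using a Lipschitz constant and $O(\epsilon^{-n})$ evaluations, where $n$ is the number of perturbed inputs. We determine how far this guarantee extends to the joint range of $m\ge2$ outputs. The dimensions $n\ge m$ are fixed, the error is measured in volume, and the algorithm sees only evaluations and a Lipschitz constant. For $n=m$, the worst-case number of evaluations over networks of unrestricted size is $\exp(\Theta(\epsilon^{-(n-1)/n}))$, even with randomisation. Deciding with certainty whether a single target is reachable, for all targets outside a set of volume $\epsilon$, costs $\Theta(\epsilon^{-(2n-1)/n})$. A randomised estimate of the volume costs $\epsilon^{-2}$ up to logarithmic factors. For $n>m\ge2$ and small fixed $\epsilon$, none of these problems admits a bound independent of the size of the network.

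## 1 Introduction

Certifying a deep neural network (DNN) requires knowing which outputs it can produce on a region of inputs. Ruan, Huang and Kwiatkowska [1] address this question for one real-valued Lipschitz function of the outputs. Their analysis has two attractive properties. It uses only evaluations and a Lipschitz constant, so the number of evaluations can be bounded without reference to the number of neurons. It is also two-sided: values beyond the computed bounds are excluded, and values between two observed outputs are attained. The length of the range serves as their measure of robustness.

Many questions concern several outputs at once, such as two logits or two control commands. The natural extension asks for a set of output vectors that are certainly reachable and a set outside which nothing is reachable, with little volume between them. Approximation in Hausdorff distance remains easy, but it does not answer this question, since a curve can pass close to every point of a square.

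This paper determines the cost of the extension. The table gives the worst-case number of evaluations for $n$ inputs and $m$ outputs. Its first column is classical [2].

| Problem | $m=1$ | $n=m\ge2$ | $n>m\ge2$ |
|---|---|---|---|
| Inner and outer enclosure | $\Theta(\epsilon^{-n})$ | $\exp(\Theta(\epsilon^{-1+1/n}))$ | unbounded |
| Certified membership | $\Theta(\epsilon^{-n})$ | $\Theta(\epsilon^{-2+1/n})$ | unbounded |
| Volume, deterministic | $\Theta(\epsilon^{-n})$ | $\exp(\Theta(\epsilon^{-1+1/n}))$ | unbounded |
| Volume, randomised | $\Theta(\epsilon^{-n})$ | $\widetilde\Theta(\epsilon^{-2})$ | unbounded |

With two perturbed pixels, a second output raises the cost of an enclosure from $\Theta(\epsilon^{-2})$ to $\exp(\Theta(\epsilon^{-1/2}))$. With three pixels and two outputs, size independence is lost altogether. All lower bounds use ReLU networks. They do not apply to methods that inspect the weights.

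## 2 Related Works

**Lipschitz Optimisation.** The cost of certifying a scalar optimum is governed by an integral of the inverse optimality gap [3, 4]. Our membership lower bound applies this known principle to a new family of networks.

**Reachable Sets.** Outer approximations for networks are computed in [5], and [6] bounds the Hausdorff error of sampled convex hulls. Inner approximations of vector-valued maps can be obtained from derivative enclosures [7]. Topological certificates of solvability, which we use, are standard; see [8]. These works do not determine how many evaluations close the volume gap.

**Images of Lipschitz Maps.** Quantitative differentiation [9] underlies the structure theorems of [10, 11] and the continuity theorem of [12]. A pigeonhole argument based on [9] gives our Theorem 1 with some negative power of the logarithm. We have not found the sharp power, or the resulting complexity bounds, in the literature.

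**Sources of the Techniques.** Filling preimages one dimension at a time follows Almgren and Gromov [13]. Carrying a degree through a thin tube is the dipole construction of [14], and branched systems of such tubes appear in [15]. Section 6.2 adapts Kaufman's singular map of a cube onto a square [16].

## 3 Certified and Uncertain Values

Let $Q=[0,1]^n$. Distances and Lipschitz constants refer to the maximum norm. We write $B(y,t)$ for a closed ball, $\mathcal N_t(E)$ for a closed neighbourhood and $|E|$ for Lebesgue measure. Constants $c,C>0$, and those in asymptotic notation, depend only on the dimensions. PL means continuous and piecewise linear.

Besides basic degree and homotopy theory and the area and coarea formulas, we use three facts.

- **(F1)** Every PL map on $Q$ is computed by a ReLU network [17].
- **(F2)** Interpolating a $K$-Lipschitz map on the Kuhn triangulation of a grid of mesh $\delta$ gives an $nK$-Lipschitz PL map within $K\delta$ of it. Indeed, its partial derivatives are difference quotients along grid edges.
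- **(F3)** A *chain* is a compactly supported integral current in $\mathbb R^n$, and $\mathbf M$ denotes its Euclidean mass. Every $k$-cycle $Z$ with $k\ge1$ equals $\partial S$ for a chain $S$ with $\mathbf M(S)\le C\,\mathbf M(Z)^{1+1/k}$ [18, 4.2.10].

**Definition 1 (Certified and Uncertain Values).** Let $f:Q\to\mathbb R^n$ be continuous. A value $y$ is *$\delta$-certified* if some open set $D\subset Q$ of $\mathbb R^n$ satisfies $\|f-y\|>\delta$ on $\partial D$ and $\deg(f,D,y)\ne0$. The *uncertain set* $U_\delta(f)$ consists of the values in $\mathcal N_\delta(f(Q))$ that are not $\delta$-certified.

The set $U_\delta(f)$ is compact. Invariance of the degree under straight-line homotopies gives the following lemma.

**Lemma 1.** A $\delta$-certified value is attained by every continuous map within $\delta$ of $f$. Moreover, $\mathcal N_s(U_\delta(f))\subset U_{\delta+s}(f)$, and $U_\delta(f)\subset U_{\delta+s}(g)$ whenever $g$ is continuous and within $s$ of $f$.

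Our algorithms rest on the following estimate, proved in Section 5.2. Section 6.1 shows that its order is optimal.

**Theorem 1.** For $n\ge2$, every $1$-Lipschitz $f:Q\to\mathbb R^n$ and $0<\delta\le1/2$,
$$|U_\delta(f)|\le C\,(\log 1/\delta)^{-n/(n-1)}.$$

## 4 Problem Formulation

An algorithm receives $K$ and $\epsilon$ and may adaptively evaluate a $K$-Lipschitz map $w:Q\to\mathbb R^m$, for example $m$ logits of a network. The *reachable set* is $R=w(Q)$. Errors are measured in units of $K^m$, which makes the problems invariant under rescaling.

**Definition 2 (Enclosure).** Return measurable sets $I\subset R\subset O$ with $|O\setminus I|\le\epsilon K^m$.

**Definition 3 (Membership).** Given also a target $y$, deterministically answer *reachable*, *unreachable* or *unknown*. A definite answer must be correct. For every $w$, the targets answered *unknown* must have measure at most $\epsilon K^m$.

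**Definition 4 (Volume).** Return $|R|$ to within $\epsilon K^m$.

For $m=1$, the volume is the reachability diameter of [1]. The *cost* is the worst-case number of evaluations in one run; other computation is not counted. A randomised algorithm must succeed with probability at least $2/3$ on every $w$.

**Theorem 2.** Fix $n=m\ge2$. For sufficiently small $\epsilon$, the optimal costs are:

1. $\exp(\Theta(\epsilon^{-(n-1)/n}))$ for deterministic or randomised enclosure, and for deterministic volume;
2. $\Theta(\epsilon^{-(2n-1)/n})$ for membership;
3. $O(\epsilon^{-2})$ and $\Omega(\epsilon^{-2}(\log1/\epsilon)^{-2n/(n-1)})$ for randomised volume.

The lower bounds hold even if $w$ is promised to be a ReLU network, of unrestricted size.

**Theorem 3.** Fix $n>m\ge2$. There is $\epsilon_0>0$ such that, for every $k\ge1$, each of the three problems with $\epsilon\le\epsilon_0$ needs at least $2^k/3$ evaluations on ReLU networks with $O(k)$ neurons. For enclosure and volume this includes randomised algorithms.

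## 5 Joint Reachability with Guarantees

Throughout this section $n=m\ge2$. We first derive the upper bounds of Theorem 2 from Theorem 1.

### 5.1 Algorithms

Rescale so that $K=1/n$. Let $p$ be the interpolant of $w$ on the grid of dyadic mesh $\delta$. By (F2), $p$ is $1$-Lipschitz and within $\delta$ of $w$. Theorem 1 allows us to choose $\log(1/\delta)=O(\epsilon^{-(n-1)/n})$ so that $|U_\delta(p)|\le\epsilon K^n/2$.

**Enclosure.** Evaluate $w$ on the whole grid. Let $I$ be the set of $\delta$-certified values of $p$, and let $O=\mathcal N_\delta(p(Q))$. Then $I\subset R\subset O$ by Lemma 1, and $O\setminus I=U_\delta(p)$. The cost is $(1+1/\delta)^n$. Returning $|I|$ solves the volume problem.

**Membership.** Starting from $Q$, *keep* a dyadic cube of side $t$ if the value of $w$ at its centre is within $3t$ of $y$. Examine the children of kept cubes, down to side $\delta$. If $N_t(y)$ counts the kept cubes of side $t$, then
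$$\int N_t(y)\,dy\le t^{-n}(6t)^n=6^n.\tag{1}$$

Every grid cell meeting $\{\|p-y\|\le\delta\}$ is kept. Evaluating the vertices of the kept cells therefore determines this set and the restriction of $p$ to it. This decides whether $y\in I$ and whether $y\in O$.

Answer *reachable* on $I$ and *unreachable* outside $O$. Answer *unknown* otherwise, or as soon as $C\epsilon^{-1}\log(1/\delta)$ evaluations have been used. By (1) and Markov's inequality, this budget is exhausted only on a set of measure at most $\epsilon K^n/2$.

**Randomised Volume.** Put $\kappa=n/(n-1)$. Let $Y_j$ be the set of targets for which the search above, continued to side $2^{-j}$, keeps a cube of that side. These sets decrease and contain $R$, and $Y_j\setminus R\subset U_{3\cdot2^{-j}}(w)$. Hence $|Y_j\setminus R|\le Cj^{-\kappa}$. It suffices to estimate
$$|Y_{2^\ell}|=|Y_1|-\sum_{0\le i<\ell}|Y_{2^i}\setminus Y_{2^{i+1}}|$$
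for some $\ell$ with $2^\ell=O(\epsilon^{-1/\kappa})$.

The set $Y_1$ is known after $O(1)$ evaluations. Estimate the $i$-th summand from $M_i=\lceil A\epsilon^{-2}2^{-i(\kappa+1)/2}\rceil$ independent uniform targets in the cube $Y_0$. Its variance is $O(2^{-i\kappa}/M_i)$, and its expected cost is $O(2^iM_i)$ by (1). Since $\kappa>1$, the totals are $O(\epsilon^2/A)$ and $O(A\epsilon^{-2})$. Take $A$ to be a large constant and apply Chebyshev's inequality. Stopping at a large multiple of the expected cost gives the worst-case bound.

### 5.2 Convergence Analysis

We now prove Theorem 1. By (F2), Lemma 1 and rescaling, we may assume that $f$ is PL. Write $U_\delta=U_\delta(f)$.

The idea is to consider a cube of output values with uncertain vertices. The signed preimages of each vertex cancel, yet the preimage of the cube has substantial volume. This forces a large, almost closed piece in the preimage of some face. Such pieces cannot be reused at many scales.

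**Preimage Chains.** Let $\sigma$ be an axis-parallel $k$-cube of side $t$, disjoint from $f(\partial Q)$. Assume that the affine hull of each face of $\sigma$ is transversal to $f$ on every simplex of a fixed triangulation on which $f$ is piecewise affine. Transversality holds for almost all translates.

Then $f^{-1}(\sigma)$, with the preimage orientation, is a polyhedral $k$-chain $\Gamma_\sigma$. These chains are additive under subdivision, and $\partial\Gamma_\sigma=\sum_\tau\pm\Gamma_\tau$, where $\tau$ runs over the facets of $\sigma$.

Fix a parameter $\rho>0$ and put $s=s(\sigma)=\rho^{1/n}t$. Vertices inherit $t$ from their cube. Given constants $\eta_k$ and $\theta_k$, we call $\sigma$

- *small* if $\Gamma_\sigma=P+\partial S$ with $\mathbf M(P)<\eta_ks^k$ and $\mathbf M(S)<\eta_ks^{k+1}$;
- *closable*, for $k\ge1$, if $\partial\Gamma_\sigma=\partial P$ with $\mathbf M(P)<\theta_ks^k$;
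- *bad* if it is closable and not small.

The first two conditions are open among transversal positions, so the counts below are measurable.

**Lemma 2.** There are constants $\eta_k,\theta_k\in(0,1/2]$, depending only on $n$, with the following properties for $1\le k\le n$.

(a) A $k$-cube whose facets are all small is closable.

(b) Every finite family $\mathcal F$ of bad cubes from one dyadic system in a $k$-plane satisfies
$$\sum_{\sigma\in\mathcal F}s(\sigma)^k\le C\,\mathcal H^k\Big(f^{-1}\big(\textstyle\bigcup\mathcal F\big)\Big).$$

*Proof.* Set $\eta_n=1/2$. For decreasing $k$, choose $\theta_k$ to obtain (b) and then $\eta_{k-1}$ to obtain (a).

(a) Summing over the facets gives $\partial\Gamma_\sigma=Z+\partial S$ with $\mathbf M(Z)\le2k\eta_{k-1}s^{k-1}$ and $\mathbf M(S)\le2k\eta_{k-1}s^k$. If $k=1$ then $Z=0$, because an integral $0$-chain of mass less than one vanishes. If $k\ge2$, the cycle $Z$ has a filling of mass at most $C\eta_{k-1}^{k/(k-1)}s^k$ by (F3). Thus a sufficiently small $\eta_{k-1}$ works.

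(b) For $\sigma\in\mathcal F$, choose $P_\sigma$ witnessing closability, and put $Z_\sigma=\Gamma_\sigma-P_\sigma$. Let $\mathrm{ch}(\sigma)$ consist of the maximal members of $\mathcal F$ properly contained in $\sigma$. Define
$$W_\sigma=Z_\sigma-\sum_{\tau\in \mathrm{ch}(\sigma)}Z_\tau,\qquad \mu_\sigma=\mathbf M\Big(\Gamma_\sigma-\sum_{\tau\in \mathrm{ch}(\sigma)}\Gamma_\tau\Big).$$
The numbers $\mu_\sigma$ sum to $\mathcal H^k(f^{-1}(\bigcup\mathcal F))$. Each $W_\sigma$ is a cycle of mass at most $\mu_\sigma+2\theta_ks(\sigma)^k$. Also $Z_\sigma=\sum_{\tau\subseteq\sigma}W_\tau$, where sums now range over $\mathcal F$.

Filling each $W_\tau$ by (F3) gives $\Gamma_\sigma=P_\sigma+\partial S$ with
$$\mathbf M(S)\le C\sum_{\tau\subseteq\sigma}\mu_\tau^{1+1/k}+C\theta_k^{1+1/k}\sum_{\tau\subseteq\sigma}s(\tau)^{k+1}.$$
The last sum is at most $2s(\sigma)^{k+1}$. Choose $\theta_k\le\eta_k$ sufficiently small. Since $\sigma$ is not small, it follows that $\sum_{\tau\subseteq\sigma}\mu_\tau^{1+1/k}\ge c\,s(\sigma)^{k+1}$, and hence
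$$s(\sigma)^k\le C\sum_{\tau\subseteq\sigma}\min\big\{s(\sigma)^k,\ \mu_\tau^{1+1/k}/s(\sigma)\big\}.$$

Sum over $\sigma$. For fixed $\tau$, at most one $\sigma$ of each dyadic size contains it. Splitting at $s(\sigma)=\mu_\tau^{1/k}$ gives two geometric series with total at most $4\mu_\tau$. ∎

The next lemma says that the uncertain set cannot keep nearly the same volume over many scales.

**Lemma 3.** Let $\eta=4^{-n}/100$. There is $C_0\ge1$, depending only on $n$, with the following property. Let $T=2^{-j}$ and $\delta=2^{-L}T$, with integers $j\ge0$ and $L\ge1$, and put $a=|U_\delta|$. If $a\ge C_0T$ and $|U_T|\le(1+\eta)a$, then $L\le C_0a^{-(n-1)/n}$.

*Proof.* Suppose that $L>C_0a^{-(n-1)/n}$. Since $a\le3^n$, a large $C_0$ makes $L$ as large as needed, and we have $1/a\le L^2$. The constants below do not depend on $C_0$. Put $\nu(A)=|f^{-1}(A)|$.

**Step 1: typical values.** Let $N(v)$ count the closed cells of the $\delta$-grid of $Q$ that meet $\{\|f-v\|\le\delta\}$. The function
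$$F(v)=N(v)+\#f^{-1}(v)+T^{-n}\nu(B(v,T))$$
has integral at most $3^n+1+2^n\le4^n$. Also $|\mathcal N_T(f(\partial Q))|\le CT\le\eta a$. Therefore
$$E=\{v\in U_\delta\setminus\mathcal N_T(f(\partial Q)):F(v)\le4^n/(\eta a)\}$$
has measure at least $(1-2\eta)a$. For $\|h\|\le T/2$, Lemma 1 puts both $E$ and $E+h$ inside $U_T$. Thus
$$|\{y\in E:y+h\notin E\}|\le3\eta a.\tag{2}$$

**Step 2: typical scales.** Let $\mathcal T=\{2^i\delta:L/2\le i\le L-4\}$, so that $\#\mathcal T\ge L/3$. For $y\in E$ and $2\delta\le t\le1$, Lipschitz continuity gives $\nu(B(y,t))\ge(t/2)^n$. Telescoping yields
$$\prod_{t\in\mathcal T}\frac{\nu(B(y,8t))}{\nu(B(y,t/4))}\le\Big(\frac{\nu(B(y,T))}{\nu(B(y,2\delta))}\Big)^5\le\Big(\frac{4^n2^{nL}}{\eta a}\Big)^5\le2^{6nL}.$$
Call $(y,t)\in E\times\mathcal T$ *doubling* if its factor in this product is at most $2^{36n}$. For each $y\in E$, at least half of the scales are doubling.

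Let $\rho(y,t)\ge8^{-n}$ be the largest power of two not exceeding $t^{-n}\nu(B(y,t/4))$. Let $\Omega_\rho$ be the union of the interiors of $B(y,2t)$ over doubling pairs with $\rho(y,t)=\rho$. It lies in $U_T$ and avoids $f(\partial Q)$. Choosing these balls greedily by decreasing radius gives a disjoint subfamily whose triples cover $\Omega_\rho$. The doubling property then implies
$$\nu(\Omega_\rho)\le C\min\{1,\rho a\}.\tag{3}$$

**Step 3: a random grid.** Choose $\xi$ uniformly in $[0,T)^n$ and consider the nested cubical grids with vertices $\xi+t\mathbb Z^n$, for $t\in\mathcal T$. They are almost surely transversal. Let $\sigma(y,t)$ be the grid cube containing $y$.

Call a doubling pair $(y,t)$ *useful* if $\sigma(y,t)$ contains $B(y,t/4)$ and has all its vertices in $E$. The position of $y$ within its cube is uniform. The first condition therefore has probability $2^{-n}$, and (2) applies to each of the $2^n$ vertices. Consequently
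$$\mathbb E\sum_{t\in\mathcal T}|\{y:(y,t)\text{ useful}\}|\ge\#\mathcal T\,\big(2^{-n-1}(1-2\eta)-3\cdot2^n\eta\big)a\ge c\,aL.\tag{4}$$

**Step 4: useful pairs produce bad faces.** Let $(y,t)$ be useful, and use the parameter $\rho=\rho(y,t)$. The cube $\sigma=\sigma(y,t)$ is not small, since $\mathbf M(\Gamma_\sigma)=\nu(\sigma)\ge s^n$ and $\mathbb R^n$ carries no nonzero $(n+1)$-chain.

We claim that every vertex $v$ of $\sigma$ is small. Consider the union of the $N(v)$ cells from Step 1. It avoids $\partial Q$, and $\|f-v\|>\delta$ on its boundary. Since $v$ is not $\delta$-certified, the signed preimages of $v$ sum to zero in each connected component. Joining points of opposite signs in pairs within each component gives $\Gamma_v=\partial S$ with
$$\mathbf M(S)\le C\delta\,N(v)\,\#f^{-1}(v)\le C\delta L^4.$$
This is less than $\eta_0s$ for large $L$, because $s\ge t/8\ge2^{L/2}\delta/8$.

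By Lemma 2(a), a face of $\sigma$ of least dimension among those that are not small is bad. This face lies in $\Omega_\rho$.

**Step 5: counting bad faces.** Fix $\rho$, a dimension $k\ge1$ and a set $J$ of $n-k$ coordinates. Condition on the coordinates of $\xi$ outside $J$. They determine a dyadic system in every plane $\Pi_z=\{y:y_J=z\}$. Let $b_t(z)$ count its bad cubes of side $t$ contained in $\Omega_\rho$.

Averaged over $\xi_J$, the number of such cubes that belong to the grid of side $t$ is $t^{k-n}\int b_t(z)\,dz$. Lemma 2(b) and the coarea formula give
$$\sum_t t^k\int b_t(z)\,dz\le C\rho^{-k/n}\int\mathcal H^k\big(f^{-1}(\Pi_z\cap\Omega_\rho)\big)\,dz\le C\rho^{-1/n}\nu(\Omega_\rho),$$
where we used $\rho\ge8^{-n}$.

A face belongs to at most $2^n$ grid cubes, each of volume $t^n$. Summing over $k$, $J$ and $\rho$, and using Step 4 with (3) and (4), we obtain
$$c\,aL\le C\sum_{\rho\text{ dyadic}}\rho^{-1/n}\min\{1,\rho a\}\le Ca^{1/n}.$$
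The last inequality uses $n\ge2$. For large $C_0$ this is a contradiction. ∎

*Proof of Theorem 1.* Fix $0<\epsilon\le1$ and put $u_j=|U_{2^{-j}}|$, a nonincreasing sequence. Start at $j=\lceil\log_2(2C_0/\epsilon)\rceil$. While $u_j>\epsilon$, increase $j$ by
$$L=\lfloor C_0(u_j/2)^{-(n-1)/n}\rfloor+1.$$
Each step divides $u_j$ by more than $1+\eta$. Otherwise $u_{j+L}\ge u_j/2\ge C_02^{-j}$, and Lemma 3 would be violated. The increments are therefore dominated by a geometric series with sum $O(\epsilon^{-(n-1)/n})$. Thus $u_j\le\epsilon$ for all $j\ge C\epsilon^{-(n-1)/n}$. Together with $u_j\le3^n$, this proves the theorem. ∎

## 6 Proof of Optimality

### 6.1 Lower Bound for $n=m\ge2$

We construct a map that stays close to the identity on most of $Q$ but misses a large part of most cubes of side $2^{-L}$. Its Lipschitz constant grows only as $L^{1/(n-1)}$.

**Lemma 4.** For every integer $L\ge1$ there are a $\Lambda$-Lipschitz PL map $g:Q\to\mathbb R^n$, with $\Lambda=CL^{1/(n-1)}\ge1$, and a family $\mathcal B$ of dyadic cubes of side $2^{-L}$ in $Q$ such that:

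1. the cubes of $\mathcal B$ have total volume at least $1/2$, and $g(Q)$ covers at most half of each;
2. the interior of each $B\in\mathcal B$ contains a cube $D_B$ of side at least $2^{-L}/\Lambda$ on which $g$ is constant, with value in $B$;
3. $\|g(x)-x\|\le2^{1-L}$ outside a set $X$ of volume at most $1/32$.

#### 6.1.1 Construction of DNN

**Boxes and Stems.** Bisect $Q$ repeatedly, cycling through the coordinates $1,\dots,n$. After $nL$ generations the boxes are cubes of side $2^{-L}$. Write $c_B$ for the centre of a box $B$ and $r_B$ for its longest side. All its sides are $r_B$ or $r_B/2$.

If $A$ is the parent of $B$, the *stem* of $B$ is the segment $I_B=[c_A,c_B]$. For $B=Q$, take $c_A$ to be the centre of the face $x_n=0$. A stem joins the centre of a face of $B$ to the centre of $B$. As $n\ge2$, it lies in the hyperplane that bisects $B$, so it misses the interior of every proper descendant of $B$.

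Put $\lambda=c_0L^{-1/(n-1)}$ for a small constant $c_0$. Call $B$ *crowded* if some proper ancestor $A$ satisfies
$$\max\{r_B,\operatorname{dist}(B,I_A)\}\le100\lambda r_A.$$
Stop bisecting at crowded boxes and at generation $nL$. The uncrowded boxes reached at generation $nL$ are the *leaves*. They form $\mathcal B$.

Let $X$ be the union of the sets $\mathcal N_{200\lambda r_A}(I_A)$ over all generated boxes $A$. It contains every crowded box. Each such set has volume at most $C\lambda^{n-1}|A|$, so
$$|X|\le CL\lambda^{n-1}\le1/32.\tag{5}$$

The *core* of $B$ is the concentric box scaled by $3/4$. It lies at distance at least $r_B/16$ from $\partial B$. The definition of crowding therefore gives the following separation property.

**(S)** If $B$ is uncrowded and $A$ is a proper ancestor of $B$, then $\mathcal N_{4\lambda r_A}(I_A)$ misses the core of $B$.

**Tubes and Junctions.** The *junction* $J_B$ is the cube of radius $4\lambda r_B$ about $c_B$. If $A$ is the parent of $B$, the *tube* $H_B$ consists of the points
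$$x=p+\lambda r_Bz,\qquad p\in I_B\setminus\operatorname{int}(J_A\cup J_B),\quad z\perp I_B,\quad\|z\|\le3.$$
For $B=Q$, omit $J_A$. All tubes and junctions lie in $X$.

These sets meet only where a tube ends on a face of one of its junctions. For boxes that are not nested, this holds because each tube and junction lies inside its own box. For a parent and child, the tubes meet the parent's junction through different faces. For more distant ancestors it follows from (S), since $H_B\cup J_B$ lies in the core of the parent of $B$. We call the ends of tubes *discs*. Each junction has one entry disc, and also two exit discs if its box is bisected.

**Emptying the Leaves.** On $B\setminus\operatorname{int}J_B$, for each leaf $B$, let $\pi$ be the radial projection from $c_B$ onto $\partial B$. Outside the leaves let $\pi$ be the identity. The local Lipschitz constant of $\pi$ is at most $C/\lambda$, and at most $C$ outside the cores of the leaves. It fixes the boundary of every box. On each stem it is the identity or a constant, wherever defined.

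We build a map $G$ that equals $\pi$ outside the tubes and junctions.

**The Map on a Tube.** Let $\Delta=\{z\perp I_B:\|z\|\le1\}$, oriented as the face of $J_B$ containing the entry disc. Boundaries of boxes are oriented outwards. Choose a $Cr_B$-Lipschitz map $\beta_B:\Delta\to\partial B$ that equals $c_A$ on $\partial\Delta$ and has degree $-1$. Up to translation and scaling, finitely many models suffice.

On $H_B$ put $G=\pi\circ\psi$, where
$$\psi(p+\lambda r_Bz)=\begin{cases}p+(\|z\|-2)\lambda r_Bz,&2\le\|z\|\le3,\\ c_A+(\|z\|-1)(p-c_A),&1\le\|z\|\le2,\\ \beta_B(z),&\|z\|\le1.\end{cases}$$
This is continuous and agrees with $\pi$ on the wall $\|z\|=3$. In the first zone, $\psi$ is $C$-Lipschitz with values in $H_B$. In the other two zones it is $C/\lambda$-Lipschitz, with values on the stem or on $\partial B$. Thus $G$ is $C/\lambda$-Lipschitz on the tube.

**The Map on a Junction.** Extend $\psi$ to the rest of $\partial J_B$ by the identity, so that $G=\pi\circ\psi$ on $\partial J_B$. There are three cases.

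*Crowded box.* The boundary values lie in $B$. Extend them by coning to $c_B$.

*Leaf.* The map $G:\partial J_B\to\partial B$ has degree $1-1=0$. After rescaling its domain and range separately, it is one of finitely many maps independent of $\lambda$. By Hopf's theorem, it extends to a $C/\lambda$-Lipschitz map $J_B\to\partial B$ that is constant on the middle half of $J_B$.

*Bisected box.* Let $B_1,B_2$ be its children and $Y=\partial B_1\cup\partial B_2$. This set contains $\partial B$ and $I_B$. Define $\omega:\partial J_B\to Y$ as follows:

- on the part $\|z\|\le1$ of each of the three discs, let $\omega=\psi$;
- on the part $1\le\|z\|\le2$ of the entry disc, let $\omega=c_A+(\|z\|-1)(c_B-c_A)$;
- elsewhere, let $\omega=c_B$.

An exit disc has the opposite orientation to the entry disc at the other end of its tube. The homology class of $\omega$ is therefore
$$-[\partial B]+[\partial B_1]+[\partial B_2]=0.$$
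Since $Y$ is homotopy equivalent to a wedge of two $(n-1)$-spheres, the Hurewicz theorem makes $\omega$ null-homotopic when $n\ge3$.

For $n=2$, traverse $\partial J_B$ anticlockwise, starting just after the entry disc. The exit discs trace the boundaries of the two children anticlockwise from $c_B$. Between the two loops, the half of their common side opposite to $I_B$ is traversed forth and back. Cancelling it leaves the path along $I_B$, round $\partial B$ and back. The entry disc traces the inverse path, so $\omega$ is again null-homotopic.

There are finitely many models for $\omega$ up to scaling. Hence a null-homotopy fills the middle half of $J_B$ by a $C/\lambda$-Lipschitz map into $Y$.

On the remaining collar, use the straight-line homotopy from $\psi$ to $\omega$, followed by $\pi$. Wherever these two maps differ, they differ by at most $4\lambda r_B$ and $\omega$ lies on $I_B$. The homotopy thus stays in $B\cap(Y\cup\mathcal N_{4\lambda r_B}(I_B))$, which avoids the cores of all leaves by (S). Its composition with $\pi$ is therefore $C/\lambda$-Lipschitz.

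*Proof of Lemma 4.* The pieces agree on their common boundaries, so $G$ is $C/\lambda$-Lipschitz on $Q$. Its image avoids the interior of every leaf. It is constant on the middle half of each leaf junction, with value on the boundary of that leaf. It moves points outside $X$ by at most $2^{-L}$. Let $g$ interpolate $G$ on a sufficiently fine grid. The three claims follow from (F2) and (5). ∎

Write $B^\circ=\operatorname{int}B\setminus g(Q)$ for $B\in\mathcal B$. These sets have total volume at least $1/4$ and lie within $2^{-L}$ of $g(Q)$. Hence $|U_{2^{-L}}(g/\Lambda)|\ge\Lambda^{-n}/4$, so the order in Theorem 1 is optimal.

#### 6.1.2 Reduction

For $B\in\mathcal B$, choose a $C\Lambda$-Lipschitz PL map of $D_B$ onto $B$ that agrees with $g$ on $\partial D_B$. For example, map the middle third affinely onto $B$ and interpolate. For $b\subset\mathcal B$, let $g_b$ be obtained from $g$ by making this replacement for every $B\in b$. Then
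$$g_b(Q)=g(Q)\cup\bigcup_{B\in b}B.$$
By (F1), these maps are ReLU networks. They share a Lipschitz constant $K=C_1\Lambda$, where we take $C_1\ge3$.

For the first three bounds below, choose the largest $L$ with $\epsilon K^n\le1/20$. Then $L=\Theta(\epsilon^{-(n-1)/n})$, $\Lambda^n=\Theta(1/\epsilon)$ and $\#\mathcal B\ge2^{nL-1}$.

**Enclosure.** On $g_{\mathcal B}$, a successful run returns an $I$ that meets at least three quarters of the sets $B^\circ$. Otherwise $|O\setminus I|\ge1/16$. For a uniformly random $B$, the set $I$ therefore meets $B^\circ$ with probability at least $1/2$.

On $g_{\mathcal B\setminus\{B\}}$ this event is an error, so it has probability at most $1/3$. The two networks differ only on $D_B$, which must therefore be queried with probability at least $1/6$. Since the cubes $D_B$ are disjoint, the cost is at least $\#\mathcal B/6$.

**Deterministic Volume.** Suppose an algorithm makes at most $\#\mathcal B/2$ evaluations on $g$. Let $b$ consist of the leaves whose $D_B$ it never queries. It behaves identically on $g_b$, although the two volumes differ by at least $1/8>2\epsilon K^n$.

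**Membership.** The dyadic cubes in which $X$ has density greater than $1/4$ cover volume at most $4|X|\le1/8$. Let $y\in\bigcup B^\circ$ lie outside them. Such targets have measure at least $1/8$, so on $g$ the algorithm must answer *unreachable* for one of them. Put $d(x)=\|g(x)-y\|>0$.

Let $Q_j$ be nested dyadic cubes of side $2^{-j}$ containing $y$. For $0\le j<L$, the set $Q_j\setminus(Q_{j+1}\cup X)$ has volume at least $2^{-nj-1}$, and $d\le2^{1-j}$ on it. Hence
$$\int_Qd(x)^{-n}\,dx\ge2^{-n-1}L.\tag{6}$$

For every $x\in Q$, the map
$$x'\mapsto g(x')+(y-g(x))\max\{0,\ 1-2\Lambda\|x'-x\|/d(x)\}$$
is a $3\Lambda$-Lipschitz ReLU network that reaches $y$. Some query $z$ must therefore satisfy $\|z-x\|<d(x)/(2\Lambda)$. This implies $\|z-x\|\le d(z)/\Lambda$ and $d(x)\ge2d(z)/3$.

The points served by one query thus contribute at most $(3/\Lambda)^n$ to the integral in (6). The cost is at least $c\Lambda^nL=\Omega(\epsilon^{-(2n-1)/n})$.

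**Randomised Volume.** Now take $L=\lceil2\log_2(1/\epsilon)\rceil$ and $\gamma=16\epsilon K^n$, which is less than $1/4$ for small $\epsilon$. Include each leaf in $b$ independently, with common probability either $1/2+\gamma$ or $1/2-\gamma$.

The two expected volumes differ by at least $\gamma/2=8\epsilon K^n$, and their standard deviations are at most $2^{-nL/2}\le\epsilon^2$. A volume algorithm therefore distinguishes the two biases with probability at least $2/3-o(1)$. Each evaluation reveals at most one coin. The standard coin-testing bound gives a cost of $\Omega(\gamma^{-2})$, and $K^n=O(L^{n/(n-1)})$.

This completes the proof of Theorem 2. ∎

### 6.2 Lower Bound for $n>m\ge2$

By ignoring surplus inputs, we may take $n=m+1$.

**Construction of DNN.** Put $q=2\cdot3^n$. Let $\zeta:\mathbb R\to\mathbb R$ be the zigzag that alternates between $-1$ and $2$ at the multiples of $3/q$ in $[0,1]$, and is constant on either side of this interval. Let $\Phi$ apply $\zeta$ to every coordinate.

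The set $\Phi^{-1}(Q)$ consists of $(q/3)^n=2q^m$ disjoint cubes of side $1/q$ in the interior of $Q$. Each is mapped onto $Q$ by a similarity. Label them bijectively by pairs
$$(v,e)\in\{0,1/q,\dots,(q-1)/q\}^m\times\{0,1\}.$$
Fix the following PL maps on $\mathbb R^n$.

- $\varphi=\sum_{v,e}v\,h_{v,e}$, where the scalar bumps $h_{v,e}$ have disjoint supports inside $Q$, and each equals $1$ on its cube.
- $\chi_e\ge0$, for $e\in\{0,1\}$, equals $0$ on the cubes with bit $e$ and $1$ on the other cubes.
- $\vartheta$ maps $Q$ onto $[0,1]^m$ and vanishes outside the interior of $Q$.

For a string $u=(u_0,\dots,u_{k-1})\in\{0,1\}^k$, define
$$w_*(x)=\sum_{i=0}^{k-1}q^{-i}\varphi(\Phi^ix),$$
$$w_u(x)=w_*(x)+q^{-k}\,\mathrm{ReLU}\Big(\vartheta(\Phi^kx)-\mathbf 1\sum_{i=0}^{k-1}\chi_{u_i}(\Phi^ix)\Big).$$
Carrying $\Phi^ix$ and the two partial sums from stage to stage computes these maps with $O(k)$ ReLU neurons.

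The sets $F_i=\Phi^{-i}(Q)$ are nested unions of disjoint cubes of side $q^{-i}$. For $i<k$, on a cube of $F_i$ with $F_{i+1}$ removed, both maps equal a constant plus $q^{-i}\varphi\circ\Phi^i$. On a cube of $F_k$ with successive labels $(v_i,e_i)$, we have $w_*=\sum_iq^{-i}v_i$. The extra term in $w_u$ equals $q^{-k}\vartheta\circ\Phi^k$ on this cube if $(e_i)=u$, and vanishes otherwise. Consequently:

- all the maps are $K$-Lipschitz, with $K=\max\{\operatorname{Lip}\varphi,\operatorname{Lip}\vartheta\}$ independent of $k$;
- $w_*(Q)$ lies in a finite union of segments, so it has volume zero because $m\ge2$;
- $w_u(Q)\supset[0,1]^m$ for every $u$, since the sums $\sum_iq^{-i}v_i$ run through the lower corners of all cells of the $q^{-k}$-grid;
- the $2^k$ sets $\{w_u\ne w_*\}$ are pairwise disjoint.

**Reduction.** Take $\epsilon_0=1/(3K^m)$. For a uniformly random $u$, an algorithm making $N$ evaluations sees a difference between $w_*$ and $w_u$ with probability at most $N2^{-k}$. Solving the volume problem requires this probability to be at least $1/3$. The same holds for enclosure, which yields a volume estimate.

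Finally, fewer than $2^k$ evaluations of $w_*$ are consistent with some $w_u$. A membership algorithm with this cost must answer *unknown* for almost every $y\in[0,1]^m$, which exceeds its allowance. This proves Theorem 3. ∎

## 7 Conclusion

For $n\ge m$, the two-sided, size-independent guarantee of black-box reachability analysis is available at every accuracy exactly when $m=1$ or $n=m$. When $n=m\ge2$, a full enclosure has exponential cost, while individual certificates and randomised volume estimates have polynomial cost.

Three questions remain. The bounds for randomised volume differ by a polylogarithmic factor. The hard networks of Section 6.1 come from interpolation, and we have not shown that they can be made small. It is also open how much can be gained if $K$ is promised to be a product of layer norms, rather than just a valid Lipschitz constant.
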